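\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Rates for Graph Sufficiency in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how quickly a neural network layer becomes statistically sufficient as its width grows. Shen and Dong describe a layer by the pairwise scores between the input and $m$ anchor points, and prove sufficiency in the limit $m\to\infty$. We give finite-width bounds for anchors sampled from the input distribution, valid for all distributions of the input and the target. For every measurable pairwise function, either no uniform rate exists or the worst-case error is $O(1/m)$. Under finite VC dimension, a combinatorial condition decides which case occurs. In dimension $p$, the minimax error has order $p/m$ for inner products, distances and the Gaussian kernel, while another universal kernel has no uniform rate. For ReLU layers its order lies between $p^2/m$ and $p^2\log(2p)/m$, and it equals $(1+o(1))p^2/m$ over inputs with a density. Additional ReLU layers contribute a term logarithmic in the depth. Finally, exact sufficiency on $K$ convex regions takes $\binom K2$ neurons in the worst case, and $K-1$ when the union of the regions is convex.
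\end{abstract}

\noindent\textbf{Keywords:} anchor points, statistical sufficiency, minimax rate, ReLU layer, convex partition

\section{Introduction}

Each layer of a neural network replaces its input $X$ by a representation $Z$, and later layers cannot recover what has been discarded. Statistical sufficiency expresses the requirement that nothing relevant to a target $Y$ is lost: the conditional laws $P(Y\mid Z)$ and $P(Y\mid X)$ should agree.

Shen and Dong \cite{SD} study this requirement by writing a layer as a graph variable
\begin{equation}\label{eq:layer}
Z_m(x)=[A(x,\alpha_1),\dots,A(x,\alpha_m)],
\end{equation}
where $A$ is a pairwise function and the $\alpha_j$ are anchor points. Their main theorem \cite[Theorem 1]{SD} assumes that $X$ has compact support, that $A$ separates points and is continuous in the anchor, and that the anchors are dense. It concludes that $P(Y\mid Z_m(X))\to P(Y\mid X)$ in $L^2$. Their Theorems 2--4 extend this to standard pairwise functions, ReLU activations and a fixed number of layers. None of these statements bounds the error at a given width.

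Density alone cannot give such a bound, since a dense sequence may begin by repeating one point arbitrarily often. We therefore use the model through which Shen and Dong obtain dense anchors \cite[Lemma 2]{SD}: the anchors are independent copies of $X$. We ask for the largest possible error at width $m$, over all laws of $(X,Y)$.

The answer has the same form for every measurable $A$. If some width $\kappa$ brings the error down to $1/8$ for all distributions, then width $m$ brings it down to $4\kappa/(m+1)$. For the least such $\kappa$, this is optimal up to an absolute factor whenever $m\ge\kappa\ge2$. We then estimate $\kappa$. The hardest case is ReLU, where the set of informative neurons changes with the input. There $\kappa$ is quadratic in the dimension, up to one logarithm.

We also find the optimal width in the second setting of \cite{SD}, where the conditional law is constant on finitely many convex regions and the anchors may be designed.

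\paragraph*{Paper Structure}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the error. Section~\ref{sec:general} treats general pairwise functions, Section~\ref{sec:relu} the ReLU layer, and Section~\ref{sec:multi} multiple layers. Section~\ref{sec:region} concerns convex regions, and Section~\ref{sec:conclusion} summarizes the results and their limits. The appendix contains the proofs.

\section{Related Work}\label{sec:related}

\paragraph*{Injectivity of Neural Network Layers}
Puthawala et al.\ \cite{PKL} characterize injective ReLU layers. For Gaussian weights, Xie \cite{Xie} proves that injectivity on $\R^p$ has a sharp threshold in $m/p$, lying between $4$ and $7$, as predicted in \cite{MBB}. Matzberger and Prochno \cite{MP} study noisy recovery through deep Gaussian networks. For analytic pairwise functions and generic anchors, the finite witness theorem \cite{Amir} gives injectivity at finite width. Anchors sampled from an arbitrary input law need not be generic or spread over all directions, so these results do not apply to them.

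\paragraph*{Sampled Anchors and Learning Theory}
Balcan, Blum and Vempala \cite{BBV} show that kernel evaluations at sampled points approximately preserve linear separability under a margin assumption. VC theory \cite{HW,BEHW} shows that two inputs with equal scores on the sample have equal scores at most other anchors; Sarangi et al.\ \cite{Sar} prove an identification result of this type for ReLU networks. Such inputs may still be different and have different labels. Sufficiency requires a bound on the probability mass of these confusable inputs.

\paragraph*{Separation of Convex Classes}
Random projections and random networks keep classes apart under assumptions on their separation and geometric complexity \cite{BMR,DGJS}. Convex partitions, including those not induced by a linear multiclass classifier, are studied in \cite{LZ}. Our regions may touch, and our bounds depend only on their number.

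\paragraph*{Contribution of Our Work}
To our knowledge, the general rate theorem, its combinatorial criterion, the distribution-free ReLU bound and the $K-1$ theorem are new. Several ingredients are borrowed. The leave-one-out arguments are classical \cite{HLW}; in particular, the upper bound in Theorem~\ref{thm:standard}(a) is elementary and is included for comparison. Recursing on the unresolved part of a distribution follows Hanneke \cite{Han}, and our twin number resembles the star number of \cite{HY}. The polynomial $t^2+t$ in the ReLU proof comes from the linear programming method for spherical codes \cite{DGS}. Our covering lemma rests on Kellerer's duality \cite{Kel}, as formulated in \cite{BGMS}, and the subspace selection in the multi-layer proof imitates the Harder--Narasimhan filtration. The $K-1$ theorem combines a sweep in the spirit of Wegner \cite{Weg} with class means as in sliced inverse regression \cite{Li}.

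\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Variables with Sampled Anchors}

Let $\X\subseteq\R^p$ be a Borel set with at least two points, and let $A:\X\times\X\to\R$ be Borel. The input $X$ has law $\mu$ on $\X$, and $Y$ takes values in a Euclidean space. The anchors in \eqref{eq:layer} are i.i.d.\ with law $\mu$ and independent of $(X,Y)$. Conditional laws given $Z_m(X)$ are taken with the anchors held fixed, while $\E$ also averages over the anchors. We write $\sigma(t)=\max(t,0)$.

\subsection{Measuring the Failure of Sufficiency}

\begin{definition}[Sufficiency Error]
For a finite Borel measure $\nu$ on $\X$ and a Borel map $T$ into a Euclidean space, let
\[
\err(\nu,T)=\inf\{\nu(\X\setminus R): R\text{ is Borel and }T\text{ is injective on }R\}.
\]
The minimax error at width $m$ is $\EE_m(A)=\sup_\mu\E\err(\mu,Z_m)$, where $\mu$ ranges over all probability laws on $\X$.
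\end{definition}

The error is monotone and positively homogeneous in $\nu$. It cannot increase when coordinates are appended to $T$, so $\EE_m$ is nonincreasing in $m$.

\begin{restatable}{lemma}{lemError}\label{lem:error}
Let $\Delta\in[0,1]$ be the total variation distance between $P(Y\mid X)$ and $P(Y\mid Z_m(X))$.
\begin{itemize}
\item[(a)] For every target, $\E\Delta^2\le\E\Delta\le2\,\E\err(\mu,Z_m)$. For every loss with values in $[0,1]$, replacing $X$ by $Z_m(X)$ raises the Bayes risk by at most $\err(\mu,Z_m)$.
\item[(b)] The supremum of $\E\Delta^2$ over binary targets $Y=h(X)$, chosen before the anchors, is at least $\frac14\E\err(\mu,Z_m)$.
\end{itemize}
\end{restatable}

Thus the worst-case squared $L^2$ distance between the two conditional laws lies between $\EE_m/4$ and $2\EE_m$. Both our upper and our lower bounds therefore apply to the convergence considered in \cite{SD}.

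\section{Finite-Width Sufficiency for General Pairwise Functions}\label{sec:general}

\subsection{The General Rate}

\begin{definition}[Anchor Number]
The anchor number $\kappa(A)$ is the least $m\ge1$ with $\EE_m(A)\le1/8$. If no such $m$ exists, set $\kappa(A)=\infty$.
\end{definition}

\begin{restatable}{theorem}{thmRate}\label{thm:rate}
For every Borel pairwise function $A$ and every $m\ge1$,
\[
\frac1{16}\min\Big\{1,\frac{\kappa(A)-1}{2m}\Big\}\;\le\;\EE_m(A)\;\le\;\frac{4\kappa(A)}{m+1}.
\]
\end{restatable}

No compactness, continuity or moment condition is needed. The theorem excludes intermediate minimax rates such as $m^{-1/2}$ or $(\log m)/m$: the worst-case error either stays above $1/8$ forever or is $O(1/m)$.

The anchor law may also differ from the input law. If the anchors are i.i.d.\ from a law $\nu\ge c\mu$ on $\X$, with $c>0$, then $\err(\mu,Z_m)\le\err(\nu,Z_m)/c$. The expected error is then at most $\EE_m(A)/c$.

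\subsection{A Combinatorial Criterion}

Let $S(x,x')=\{\alpha\in\X:A(x,\alpha)\ne A(x',\alpha)\}$ be the set of anchors that distinguish $x$ from $x'$.

\begin{definition}[Twin Number]
A twin family is a list of pairs $(x_i,x_i')$ in $\X$, with $x_i\ne x_i'$, such that $x_j,x_j'\notin S(x_i,x_i')$ whenever $i\ne j$. Pairs may overlap or repeat. The twin number $D(A)$ is the supremum of the lengths of such lists.
\end{definition}

\begin{restatable}{theorem}{thmTwin}\label{thm:twin}
Every Borel $A$ satisfies $\kappa(A)\ge\frac34D(A)$. If the sets $S(x,x')$ form a class of VC dimension at most $d$, where $1\le d<\infty$, then
\[
\kappa(A)\le C\,d\,D(A)\log(2D(A))
\]
for an absolute constant $C$. For such $A$, we have $\EE_m(A)\to0$ if and only if $D(A)<\infty$.
\end{restatable}

\subsection{Rates for Specific Pairwise Functions}

\begin{restatable}{theorem}{thmStandard}\label{thm:standard}
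The following statements hold.
\begin{itemize}
\item[(a)] On $\R^p$, let $A(x,\alpha)$ be $\ip{x}{\alpha}$ or a strictly monotone function of $\|x-\alpha\|_2$, such as the Gaussian kernel. Then
\[
\frac18\min\Big\{1,\frac pm\Big\}\le\EE_m(A)\le\frac{p+1}{m+1}.
\]
\item[(b)] Let $\X$ be compact. Let $A$ be a positive semidefinite kernel on $\X$ that is real-analytic near $\X\times\X$, with $x\mapsto A(x,\cdot)|_{\X}$ injective. Then $\EE_m(A)=O(1/m)$.
\item[(c)] On $[0,1]^2$, the kernel $A(x,\alpha)=\exp(-\|x-\alpha\|_1)$ has $\kappa(A)=\infty$.
\end{itemize}
\end{restatable}

The kernel in (c) is continuous, and it is universal because its Fourier transform is positive. Hence the hypotheses of \cite[Theorems 1 and 2]{SD} do not imply any uniform rate.

\section{Finite-Width Sufficiency for the ReLU Layer}\label{sec:relu}

An inner-product layer is injective on the span of its anchors, and this one subspace serves every input. Under ReLU, an input obtains linear measurements only from the anchors at an acute angle to it. Counting those anchors is not enough when the data are discrete, sparse or concentrated on subspaces. The next theorem covers all such laws.

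\begin{restatable}{theorem}{thmRelu}\label{thm:relu}
Let $A(x,\alpha)=\sigma(\ip{x}{\alpha})$ on $\R^p$. For every $m\ge1$,
\[
\frac14\min\Big\{1,\frac{p^2}m\Big\}\;\le\;\EE_m(A)\;\le\;\frac{516\,p^2\log(16p)}{m+1}.
\]
If $\mu$ has a Lebesgue density, then $\E\err(\mu,Z_m)\le p(p+1)/(m+1)$. The supremum over such $\mu$ equals $(1+o(1))p^2/m$ as $p\to\infty$, uniformly in $m\ge p^2$.
\end{restatable}

Sampled anchors therefore need quadratic width in the worst case, although Gaussian weights need only linear width \cite{Xie}.

The upper bounds hold for every layer from which the values $\sigma(\ip{x}{\alpha_j})$ can be computed. This includes GELU and SiLU activations. It also includes arbitrary intercepts $\beta_j\ge0$, because $\sigma(t)=\sigma(\sigma(t+\beta)-\beta)$ for $\beta\ge0$. Some restriction on the intercepts is necessary, although \cite[Theorem 3]{SD} states none: if $X$ is uniform on $[0,1]$ and every intercept is $-1$, the layer is identically zero.

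\section{Multi-Layer Networks and Finite-Width Sufficiency}\label{sec:multi}

Let $Z^{(0)}$ be the identity map. Form $Z^{(\ell)}$ by composing $Z^{(\ell-1)}$ with a layer of width $m_\ell$. Given the earlier layers, its anchors are i.i.d.\ from the law of $Z^{(\ell-1)}(X)$.

\begin{restatable}{theorem}{thmMulti}\label{thm:multi}
The following bounds hold for every law $\mu$ and depth $L$.
\begin{itemize}
\item[(a)] If layer $\ell$ uses the pairwise function $A^{(\ell)}$, then
\[
\E\err(\mu,Z^{(L)})\le\sum_{\ell=1}^L\frac{4\kappa(A^{(\ell)})}{m_\ell+1}.
\]
\item[(b)] If all layers are ReLU layers with fixed nonnegative intercepts, and $m_2=\dots=m_L=M$, then
\[
\E\err(\mu,Z^{(L)})\le\frac{516\,p^2\log(16p)}{m_1+1}+\frac{(m_1+1)(1+\log(LM))}{M}.
\]
\end{itemize}
\end{restatable}

In \cite[Theorem 4]{SD} the depth is fixed. Part (b) allows it to grow with the widths, provided that $\log(LM)=o(M/m_1)$.

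\section{Exact Sufficiency with Convex Regions}\label{sec:region}

We now allow the anchors to be designed. Let $\RR_1,\dots,\RR_K\subset\R^p$, with $K\ge2$, be compact convex sets whose interiors are nonempty and pairwise disjoint.

\begin{restatable}{theorem}{thmRegion}\label{thm:region}
Suppose that $X$ has a density and takes values in $\bigcup_i\RR_i$, and that $P(Y\mid X=x)$ is constant on the interior of each region.
\begin{itemize}
\item[(a)] Some ReLU layer with $\binom K2$ neurons is exactly sufficient.
\item[(b)] If $\bigcup_i\RR_i$ is convex, some ReLU layer with $K-1$ neurons is exactly sufficient.
\item[(c)] Both numbers are optimal for every $K$. In each case there is an example for which no fully connected layer with fewer neurons is sufficient, whatever its activation.
\end{itemize}
\end{restatable}

Part (c) shows that $K$ neurons do not always suffice when $K\ge4$, contrary to \cite[Theorems 8 and 9]{SD}. Part (b) recovers their conclusion for convex supports, with the optimal number of neurons. It holds for every convex partition, whether or not a linear multiclass classifier induces it.

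\section{Conclusion}\label{sec:conclusion}

We have replaced the infinite-width limit in graph sufficiency by distribution-free bounds at each width. Table~\ref{tab:summary} compares them with the statements in \cite{SD}.

\begin{table}[h]
\centering\small
\caption{Worst-case error orders (capped at one) and optimal widths.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Setting & Stated in \cite{SD} & This paper\\
\midrule
General pairwise function & Convergence & $\Theta(\kappa/m)$ for $2\le\kappa<\infty$\\
Inner product, distance, Gaussian & Convergence & $\Theta(p/m)$\\
Universal kernel & Convergence & May have no uniform rate\\
ReLU, input with a density & Convergence & $(1+o(1))p^2/m$\\
ReLU, arbitrary input & Convergence & $\Omega(p^2/m)$, $O(p^2\log(2p)/m)$\\
$K$ convex regions & $K$ neurons & $\binom K2$; $K-1$ for a convex union\\
\bottomrule
\end{tabular}
\end{table}

We do not know whether the logarithm in Theorem~\ref{thm:relu} is necessary, and we do not claim that the multi-layer bounds are optimal. Like sufficiency itself, the results concern exact representations, and they give no stability under noise. Trained anchors are covered only when they remain i.i.d.\ from a law dominating a positive multiple of $\mu$.

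\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\section{Proofs}

\lemError*
\begin{proof}[Proof of Lemma~\ref{lem:error}]
For a Borel map $T$, let $\mu_z$ be a regular conditional law of $X$ given $T(X)=z$. For almost every $z$ it is concentrated on the fiber $T^{-1}(z)$. Put $b(z)=\max_x\mu_z\{x\}$, and let $g(z)$ be a maximizer. Both can be taken Borel, since the atoms of a probability kernel can be enumerated measurably.

A set on which $T$ is injective meets each fiber at most once, and $\{x:g(T(x))=x\}$ is such a set. Therefore
\begin{equation}\label{eq:map}
\err(\mu,T)=1-\E b(T(X))=P\big(g(T(X))\ne X\big).
\end{equation}
Conditioning on the anchors together with $Z_m(X)$ shows that $\err(\mu,Z_m)$ is a measurable function of the anchors, up to a null set. The Bayes risk bound follows by applying any decision rule to $g(T(X))$ in place of $X$.

Let $X'$ be a conditionally independent copy of $X$ given $T(X)$. By \eqref{eq:map},
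\[
\err(\mu,T)\le P(X\ne X')\le2\err(\mu,T).
\]
Take $T=Z_m$. The law $P(Y\mid T(X)=z)$ is the $\mu_z$-mixture of the laws $P(Y\mid X=x)$. Hence $\Delta\le1-\mu_{T(X)}\{X\}$. The right side has mean $P(X\ne X')$, which proves (a).

If $Y=h(X)$ is binary, then $\E\Delta^2=\frac12P(h(X)\ne h(X'))$. Choose $h$ by giving independent fair bits to the dyadic cubes of side $2^{-k}$. The average of $\E\Delta^2$ over $h$ is one quarter of the probability that $X$ and $X'$ lie in different cubes. This tends to $\frac14P(X\ne X')$ as $k\to\infty$, which proves (b).
\end{proof}

\thmRate*
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $\kappa=\kappa(A)$. Both bounds are immediate when $\kappa=\infty$, so assume it is finite.

\emph{Step 1: isolating the unresolved part.} We claim that for each Borel map $T$ there is a measure $\mu'\le\mu$ such that
\begin{equation}\label{eq:residual}
\mu'(\X)\le2\err(\mu,T),\qquad \err(\mu,(T,T'))\le\err(\mu',T')\quad\text{for every Borel }T'.
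\end{equation}
With $\mu_z,b,g$ as in the previous proof, set
\[
\mu_z'=\mu_z-(2b(z)-1)_+\,\delta_{g(z)},
\]
and let $\mu'$ be the integral of $\mu_z'$ against the law of $T(X)$. The mass of $\mu_z'$ is at most $2(1-b(z))$, so \eqref{eq:map} gives the first inequality.

For the second, suppose that $T'$ is injective on a Borel set $R$. Let $J=\{z:b(z)>1/2,\ g(z)\notin R\}$, and define
\[
R'=\{x\in R:T(x)\notin J\}\cup\{x:T(x)\in J,\ x=g(T(x))\}.
\]
The map $(T,T')$ is injective on $R'$. For almost every $z\in J$,
\[
\mu_z(\X\setminus R')=1-b(z)=\mu_z'\{g(z)\}\le\mu_z'(\X\setminus R).
\]
For $z\notin J$, the sets $R$ and $R'$ agree on the fiber, and $\mu_z$ and $\mu_z'$ agree outside $R$. Integrating gives $\mu(\X\setminus R')\le\mu'(\X\setminus R)$, which proves \eqref{eq:residual}.

\emph{Step 2: the upper bound.} Fix $\mu$ and put $f(m)=\E\err(\mu,Z_m)$. Condition on the first $n$ anchors, apply Step 1 to $T=Z_n$, and write $a=\mu'(\X)$. Let $T'$ consist of the next $n$ coordinates. If $a=0$, the error is already zero.

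Otherwise, each new anchor can be generated by tossing a coin with success probability $a$, then drawing from $\mu'/a$ on success and from the normalized remainder $\mu-\mu'$ on failure. Let $N\sim\mathrm{Bin}(n,a)$ count the successes. Given the coins, the expectation of $\err(\mu',T')$ is at most $a/8$ if $N\ge\kappa$, and at most $a$ in any case. Moreover,
\[
aP(N<\kappa)\le\kappa\,\E\frac a{N+1}\le\frac\kappa{n+1}.
\]
Averaging over the first $n$ anchors and using \eqref{eq:residual}, we obtain
\[
f(2n)\le\frac14f(n)+\frac\kappa{n+1}.
\]
The bound $f(m)\le4\kappa/(m+1)$ is trivial for $m=1$. For $m\ge2$, induction with $n=\lfloor m/2\rfloor$ gives
\[
f(m)\le f(2n)\le\frac{2\kappa}{n+1}\le\frac{4\kappa}{m+1}.
\]

\emph{Step 3: the lower bound.} We may assume $\kappa\ge2$. Choose $\mu$ with $\E\err(\mu,Z_{\kappa-1})>1/8$, and put $a=\min\{1,(\kappa-1)/(2m)\}$. Draw $y\sim\mu$ and consider the input law $\nu_y=a\mu+(1-a)\delta_y$.

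Its $m$ anchors consist of copies of $y$ and of $N\sim\mathrm{Bin}(m,a)$ independent draws from $\mu$. By Markov's inequality, $N\le\kappa-2$ with probability at least $1/2$. On that event, all anchors are among $\kappa-1$ independent draws from $\mu$, counting $y$. Since $\nu_y\ge a\mu$, the average over $y$ of $\E\err(\nu_y,Z_m)$ is at least $a/16$.
\end{proof}

The proofs of Theorems~\ref{thm:twin} and~\ref{thm:relu} use a covering lemma. Let $B$ be the disjoint union of finitely many Borel sets $B_r\subseteq\X^{r+1}$, with $r\ge1$. The \emph{load} of a finite measure $\pi$ on $B$ is the measure on $\X$ given by
\[
\lambda_\pi=\int_B\big(r\delta_{x_0}+\delta_{x_1}+\dots+\delta_{x_r}\big)\,d\pi(x_0,\dots,x_r).
\]

\begin{lemma}\label{lem:cover}
Suppose that $\lambda_\pi(\X)\le a$ whenever $\lambda_\pi\le\mu$. Then there is a Borel set $G$ with $\mu(G)\ge1-a$ such that no tuple in $B$ has all its entries in $G$.
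\end{lemma}

\begin{proof}
We use the following dichotomy \cite[Proposition 2.1]{BGMS}. Consider a Borel subset of a finite product of Polish probability spaces. Either some coupling of the given marginals assigns it positive mass, or there are null sets $N_i$ in the factors such that each of its tuples has its $i$th entry in $N_i$ for some $i$.

Choose $\pi_1,\pi_2,\dots$ successively with $\lambda_{\pi_k}\le\mu-\sum_{j<k}\lambda_{\pi_j}$, each time taking a load whose mass is at least half the available supremum. These masses are summable, so the suprema tend to zero. Put $\pi=\sum_k\pi_k$ and $\mu'=\mu-\lambda_\pi$. Then $\mu'$ dominates no nonzero load.

If $\mu'=0$, then $a\ge1$ and we take $G=\emptyset$. Otherwise, consider any measure on $(\R^p)^{r+1}$ with all marginals equal to $\mu'$. Its restriction to $B_r$, divided by $2r$, has load at most $\mu'$ and must therefore vanish. By the dichotomy, applied after normalizing $\mu'$, some $\mu'$-null Borel set $N$ contains an entry of every tuple in $B$. Since $\mu(N)=\lambda_\pi(N)\le a$, the set $G=\X\setminus N$ works.
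\end{proof}

\thmTwin*
\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Given a twin family of length $n$, let $\mu=\frac1{2n}\sum_i(\delta_{x_i}+\delta_{x_i'})$. Generate each anchor by choosing an index and then a member of that pair. If index $i$ is never chosen, then $Z_m(x_i)=Z_m(x_i')$, so every injectivity set omits one of these two points. Hence, for $m<3n/4$,
\[
\E\err(\mu,Z_m)\ge\tfrac12(1-1/n)^m\ge\tfrac12(1-m/n)>\tfrac18 .
\]
This proves the lower bound.

Now assume $D=D(A)<\infty$. Put $\epsilon=1/(128D)$ and
\[
B=B_1=\{(x,x'):x\ne x',\ \mu(S(x,x'))\le\epsilon\}.
\]
Let $\pi$ have mass $w>0$ and load at most $\mu$. Draw $2D$ pairs independently from $\pi/w$. For $i\ne j$, call $(i,j)$ a conflict if a member of pair $j$ distinguishes pair $i$. Each conflict has probability at most $\epsilon/w$.

Deleting one index per conflict leaves a twin family. Taking expectations gives $2D-4D^2\epsilon/w\le D$, so the load has mass $2w\le8D\epsilon=1/16$. Lemma~\ref{lem:cover} yields a set $G$ of mass at least $15/16$ whose distinct points all satisfy $\mu(S(x,x'))>\epsilon$.

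The $\epsilon$-net theorem \cite{HW,BEHW} states that, for a Borel-parametrized class of VC dimension at most $d$, a sample of size $C_0(d/\epsilon)\log(2/\epsilon)$ meets every member of mass exceeding $\epsilon$ with probability at least $15/16$. Here $C_0$ is absolute. On this event $Z_m$ is injective on $G$, so the expected error is at most $1/8$. The final equivalence follows from Theorem~\ref{thm:rate}.
\end{proof}

\thmStandard*
\begin{proof}[Proof of Theorem~\ref{thm:standard}]
(a) In either case, $Z_m(x)=Z_m(x')$ implies $x-x'\perp\alpha_i-\alpha_j$ for all $i,j$. Thus $Z_m$ is injective on the affine hull of the anchors. Among $m+1$ points, those outside the affine hull of the others are affinely independent, so there are at most $p+1$ of them. Exchangeability of $X,\alpha_1,\dots,\alpha_m$ gives the upper bound.

For the lower bound, monotonicity lets us assume $m\ge p$. Put mass $a=p/(2m)$ uniformly on the unit ball and the remaining mass at the origin. With probability at least $1/2$, fewer than $p$ anchors are nonzero, and all anchors lie in a hyperplane through the origin. Reflection in that hyperplane preserves $Z_m$ and the uniform law on the ball. The error is then at least $a/2$.

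(b) Choose a finite union of closed boxes $Q\supseteq\X$ such that $A$ is analytic near $Q\times Q$. The restriction of $A$ to $Q\times Q$ is definable in the o-minimal structure $\R_{\mathrm{an}}$. We use two facts about this structure. Every definable family has finite VC dimension \cite[Chapter 5]{vdD}. By analytic cell decomposition \cite[Section 4]{vdDM}, the members of a definable family split into boundedly many connected analytic manifolds, which again form definable families. By Theorems~\ref{thm:rate} and~\ref{thm:twin}, it remains to show $D(A)<\infty$.

For $w=(x,x')$ and $w'=(y,y')$ in $Q^2$, let
\[
F(w,w')=(A(x,y)-A(x',y))^2+(A(x,y')-A(x',y'))^2 .
\]
A twin family $(w_i)$ satisfies $F(w_j,w_i)=0$ for $j\ne i$. It also satisfies $F(w_i,w_i)>0$, because $A(x,x)-2A(x,x')+A(x',x')>0$ for distinct $x,x'\in\X$.

We claim that, for each definable family of sets $M\subseteq Q^2$, the number of indices with $w_i\in M$ is bounded uniformly over $M$ and over twin families. Induct on the largest dimension of a member, starting with empty sets. By cell decomposition, assume that each $M$ is a connected analytic manifold. If $w_i\in M$, then all other $w_j\in M$ lie in $\{w\in M:F(w,w_i)=0\}$. This is a proper analytic subset of $M$, so it has smaller dimension. These subsets belong to one definable family, indexed by $M$ and by the points $w'\in M$ with $F(w',w')>0$. The induction hypothesis proves the claim, and $M=Q^2$ gives $D(A)<\infty$.

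(c) For $i\ge1$, take $x_i=2^{-i}(1,3/4)$ and $x_i'=2^{-i}(3/4,1)$. A member of any other pair lies coordinatewise above both points or coordinatewise below both. The two points have equal coordinate sums, so its $\ell_1$ distances to them agree. Thus $D(A)=\infty$, and Theorem~\ref{thm:twin} applies.
\end{proof}

\thmRelu*
\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{Step 1: simplices that few anchors can split.} Put $\epsilon=1/(128p^2)$. For an affinely independent tuple $\mathbf x=(x_0,\dots,x_r)$ with $x_0\ne0$ and $1\le r\le p$, let $P_{\mathbf x}$ be the orthogonal projection onto the span of the vectors $x_k-x_0$. Define
\[
H(\mathbf x)=\{\alpha:\ip{\alpha}{x_0}>0,\ P_{\mathbf x}\alpha\ne0\}.
\]
Let $B_r$ be the Borel set of such tuples with $\mu(H(\mathbf x))\le\epsilon r$. We show that every load $\lambda_\pi\le\mu$ has mass at most $8p^2\epsilon$.

For two tuples $\mathbf x=(x_0,\dots,x_r)$ and $\mathbf y=(y_0,\dots,y_s)$, put
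\[
h(\mathbf y,\mathbf x)=s\,\mathbf 1\{y_0\in H(\mathbf x)\}+\sum_{k=1}^s\mathbf 1\{y_k\in H(\mathbf x)\}.
\]
We claim that
\begin{equation}\label{eq:rank}
\ip{x_0}{y_0}>0\quad\Longrightarrow\quad \tr(P_{\mathbf x}P_{\mathbf y})\le h(\mathbf y,\mathbf x)+h(\mathbf x,\mathbf y).
\end{equation}
The trace is at most the rank of $P_{\mathbf x}P_{\mathbf y}$, which is at most $\min(r,s)$. This proves \eqref{eq:rank} if $y_0\in H(\mathbf x)$ or $x_0\in H(\mathbf y)$.

Otherwise $P_{\mathbf x}y_0=0$ and $P_{\mathbf y}x_0=0$. The second identity gives $\ip{y_k}{x_0}=\ip{y_0}{x_0}>0$ for every $k$. Hence $P_{\mathbf x}(y_k-y_0)=0$ whenever $y_k\notin H(\mathbf x)$. The rank of $P_{\mathbf x}P_{\mathbf y}$ is therefore at most the number of $k$ with $y_k\in H(\mathbf x)$, and \eqref{eq:rank} follows.

Write $w=\int r\,d\pi$, so that $\lambda_\pi$ has mass $2w$. Let $u_{\mathbf x}=x_0/\|x_0\|$ and $t=\ip{u_{\mathbf x}}{u_{\mathbf y}}$. The matrix
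\[
\Sigma=\int (u_{\mathbf x}u_{\mathbf x}^{\top})\otimes P_{\mathbf x}\,d\pi
\]
has size $p^2\times p^2$ and trace $w$. Consequently,
\begin{align*}
\iint t^2\,\tr(P_{\mathbf x}P_{\mathbf y})\,d\pi\,d\pi&=\|\Sigma\|_F^2\ge\frac{w^2}{p^2},\\
\iint t\,\tr(P_{\mathbf x}P_{\mathbf y})\,d\pi\,d\pi&=\Big\|\int u_{\mathbf x}\otimes P_{\mathbf x}\,d\pi\Big\|_F^2\ge0.
\end{align*}
The traces are nonnegative, and $t^2+t\le2\cdot\mathbf 1\{t>0\}$ on $[-1,1]$. Adding the two inequalities and applying \eqref{eq:rank} gives
\[
\frac{w^2}{p^2}\le4\iint h(\mathbf y,\mathbf x)\,d\pi(\mathbf y)\,d\pi(\mathbf x)
=4\int\lambda_\pi(H(\mathbf x))\,d\pi(\mathbf x)\le4\epsilon w .
\]
Thus $2w\le8p^2\epsilon=1/16$. Lemma~\ref{lem:cover} gives a set $G$ of mass at least $15/16$ that contains no tuple of any $B_r$. By inner regularity, we may take $G$ to be $\sigma$-compact.

\emph{Step 2: fibers inside $G$ lose dimension.} Fix $x\in G\setminus\{0\}$, and let
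\[
V_j=\operatorname{span}\{x'-x:x'\in G,\ Z_j(x')=Z_j(x)\},\qquad r_j=\dim V_j,
\]
where $Z_0$ is constant. The variable $r_j$ is jointly Borel in $x$ and the anchors, since each set $\{r_j\ge r\}$ is a projection of a $\sigma$-compact set.

Condition on the first $j$ anchors, and suppose $r_j=r\ge1$. Choose $x_1,\dots,x_r\in G$ such that the vectors $x_k-x$ form a basis of $V_j$. The tuple $\mathbf x=(x,x_1,\dots,x_r)$ is not in $B_r$, so $\alpha_{j+1}\in H(\mathbf x)$ with probability greater than $\epsilon r$.

On that event the new neuron is positive at $x$. Any input $x'$ with the same output then satisfies $x'-x\perp\alpha_{j+1}$. Hence $V_{j+1}\subseteq V_j\cap\alpha_{j+1}^\perp$, which is a proper subspace of $V_j$. Since always $V_{j+1}\subseteq V_j$, we get $\E r_{j+1}\le(1-\epsilon)\E r_j$, and so
\[
P(r_m>0)\le p\exp(-\epsilon m).
\]

The map $Z_m$ is injective on $\{x\in G\setminus\{0\}:r_m=0\}\cup(G\cap\{0\})$, because each nonzero point of this set is the only point of $G$ in its fiber. Therefore
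\[
\E\err(\mu,Z_m)\le\frac1{16}+p\exp(-\epsilon m).
\]
It follows that $\kappa(A)\le\lceil128p^2\log(16p)\rceil\le129p^2\log(16p)$. Theorem~\ref{thm:rate} gives the general upper bound.

\emph{Step 3: inputs with a density.} Almost surely, no two of $X,\alpha_1,\dots,\alpha_m$ are orthogonal, and any $p$ of them are linearly independent. Then $Z_m$ is injective on the set of inputs with at least $p$ positive outputs.

Join two of these $m+1$ points by an edge when their inner product is positive. The vertices of degree less than $p$ can be properly colored with $p$ colors by the greedy algorithm. Each color class has pairwise negative inner products, so it has at most $p+1$ members. By exchangeability, $X$ has degree less than $p$ with probability at most $p(p+1)/(m+1)$.

\emph{Step 4: lower bounds.} By monotonicity, assume $m\ge p^2$. Place small balls around the $p+1$ vertices of a regular simplex centered at the origin, so that inner products are positive within each ball and negative between different balls. For $0<\theta<1$, give each of $p$ balls mass $a=\theta p/m$, and give the remaining mass to the last ball. Spread the mass uniformly within each ball.

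If a ball receives fewer than $p$ anchors, then $Z_m$ agrees on it with a linear map that has a nontrivial kernel. By Fubini's theorem, every injectivity set is null in that ball. Hence
\[
\E\err(\mu,Z_m)\ge\frac{\theta p^2}{m}\,P\big(\mathrm{Bin}(m,a)<p\big).
\]
For $\theta=1/2$, Markov's inequality gives the bound $p^2/(4m)$. For $\theta=1-p^{-1/3}$, Chebyshev's inequality gives $(1-p^{-1/3})^2p^2/m$. Together with Step 3, this proves the asymptotic statement.
\end{proof}

\thmMulti*
\begin{proof}[Proof of Theorem~\ref{thm:multi}]
If $T$ is injective on $R$ and $T'$ is injective on $R'$, then $T'\circ T$ is injective on $R\cap T^{-1}(R')$. Thus
\begin{equation}\label{eq:compose}
\err(\mu,T'\circ T)\le\err(\mu,T)+\err(\mu\circ T^{-1},T').
\end{equation}
Part (a) follows by applying Theorem~\ref{thm:rate} to each layer, conditionally on the earlier ones.

For (b), condition on the first layer, and let $\nu$ be the law of its output in $\R^{m_1}$. All later inputs, anchors and intercepts are nonnegative. Each later layer therefore acts affinely on the nonnegative orthant. Its anchors are the images, under the intervening layers, of $M$ fresh draws from $\nu$.

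Put $\epsilon=\log(LM)/M$, and regard the empty set as an affine subspace of dimension $-1$. Start with $U=\R^{m_1}$. Whenever a proper affine subspace $W\subset U$ satisfies
\[
\nu(U\setminus W)<\epsilon(\dim U-\dim W),
\]
replace $U$ by $W$. The process stops, and the final $U$ has mass at least $1-\epsilon(m_1+1)$.

Now draw points from $\nu$, and track the codimension in $U$ of the affine hull of those that fall in $U$. By the stopping rule, a codimension $c$ decreases at the next draw with probability at least $\epsilon c$. So $M$ draws fail to span $U$ affinely with probability at most $(m_1+1)\exp(-\epsilon M)$.

Suppose that the draws for every later layer span $U$. At the input to each such layer, the difference of the images of two nonnegative points of $U$ lies in the linear span of the anchors. The layer identifies these images only if that difference is zero. The later layers together are thus injective on the nonnegative part of $U$. Their expected error is at most
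\[
(m_1+1)\big(\epsilon+L\exp(-\epsilon M)\big)=\frac{(m_1+1)(1+\log(LM))}{M}.
\]
Combining this with \eqref{eq:compose} and Theorem~\ref{thm:relu} proves (b).
\end{proof}

\thmRegion*
\begin{proof}[Proof of Theorem~\ref{thm:region}]
For (a) and (b), it is enough to find a linear map under which the interiors of the regions have disjoint images. Large intercepts then make the ReLU layer affine on the compact union. Since region boundaries are null, the output determines the region almost surely, and hence is sufficient.

(a) For each pair of regions, take the normal of a separating hyperplane as an anchor.

(b) Let $C=\bigcup_i\RR_i$, with interior $\Omega$, and let $\xi$ be a standard Gaussian vector in $\R^p$.

\emph{Step 1: a statement about cones.} Suppose that finitely many closed convex cones $T_i$ cover $\R^p$ and have nonempty, disjoint interiors. Fix $v\ne0$, and put $g_i=\E[\ip{\xi}{v}\mathbf 1\{\xi\in T_i\}]$. We claim that if each $i$ satisfies $g_i=0$ or $v\in T_i$, then every cone contains both $v$ and $-v$.

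If $v\in T_i$, a line parallel to $v$ meets $T_i$ in the empty set, the whole line, or a half-line in direction $v$. Integrating along these lines gives $g_i\ge0$. Equality forces $T_i$ to contain a whole such line, and hence $-v$. Since $\sum_ig_i=0$, all $g_i$ vanish. So every cone containing $v$ also contains $-v$.

Now take $y$ in the interior of any $T_j$. Some $T_i$ contains $y+tv$ for arbitrarily large $t$. It therefore contains $v$, then $-v$, and then $y$. Disjointness of interiors gives $i=j$, which proves the claim.

\emph{Step 2: the anchors.} For each $j\ne i$, choose a closed half-space containing $\RR_i$ whose interior misses $\RR_j$. Let $Q_i$ be the intersection of these half-spaces. The set $C\cap\operatorname{int}Q_i$ is nonempty and lies in $\RR_i$, so taking closures gives $\RR_i=C\cap Q_i$. Near any $x\in\RR_i\cap\Omega$, the region therefore coincides with $x+T_i(x)$ for a polyhedral cone $T_i(x)$. The cones of the regions containing $x$ cover $\R^p$ and have nonempty, disjoint interiors.

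Choose a smooth, strictly convex function $\psi$ on $\Omega$ that tends to infinity at the boundary. One example is
\[
x\mapsto\int_{S^{p-1}}\big(h_C(\theta)-\ip{\theta}{x}\big)^{-p}\,d\theta,
\]
where $h_C$ is the support function; this is a constant multiple of the volume of the polar of $C-x$. After subtracting a linear function, we may assume that $\psi$ is minimized in the interior of $\RR_K$. Let $x_i$ be the unique minimizer of $\psi$ on $\RR_i\cap\Omega$, and set
\[
\alpha_i=\E\big[\xi\,\mathbf 1\{\xi\in T_i(x_i)\}\big].
\]
Since $T_K(x_K)=\R^p$, we have $\alpha_K=0$. The anchors are $\alpha_1,\dots,\alpha_{K-1}$.

\emph{Step 3: the anchors separate the regions.} Let $v\ne0$ be orthogonal to all $\alpha_i$. Call $x\in\Omega$ good if $\pm v\in T_i(x)$ for every region $\RR_i$ containing $x$. The good points form an open set, since nearby points lie in no additional regions and have cones at least as large. If some point is not good, let $x$ minimize $\psi$ among such points. Choose the sign of $v$ so that $\ip{\nabla\psi(x)}{v}\le0$.

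We check the hypothesis of Step 1 for the cones at $x$. If $x=x_i$, then $g_i=\ip{\alpha_i}{v}=0$. If $x\in\RR_i$ and $x\ne x_i$, then $y=x_i-x$ lies in $T_i(x)$, and
\[
\ip{\nabla\psi(x)}{y}\le\psi(x_i)-\psi(x)<0.
\]
Suppose $v\notin T_i(x)$. The ray $\{y+tv:t\ge0\}$ then has a last point $y'$ in $T_i(x)$, and $\ip{\nabla\psi(x)}{y'}<0$. For small $\eta>0$, the point $x+\eta y'\in\RR_i$ has a smaller value of $\psi$ and satisfies $v\notin T_i(x+\eta y')$. This contradicts the choice of $x$, so $v\in T_i(x)$.

Step 1 now shows that $x$ is good, a contradiction. Thus every point of $\Omega$ is good, and each region meets each segment in $\Omega$ parallel to $v$ in a relatively open and closed set. Such a segment cannot join the interiors of two different regions. Since this holds for every $v\ne0$ orthogonal to the anchors, (b) follows.

(c) In both examples, $X$ is uniform on the union and $Y$ is the region index.

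For (a), take $p=\binom K2$, with coordinates $x_{ij}$ for $i<j$ and the convention $x_{ji}=-x_{ij}$. Set
\[
\RR_i=\{x\in[-1,1]^p:x_{ij}\ge0\text{ for all }j\ne i\}.
\]
Consider the point with $x_{ik}=x_{jk}=1/2$ for all $k\notin\{i,j\}$ and all other coordinates zero. The hyperplane $x_{ij}=0$ cuts a small ball around it into one half in $\RR_i$ and one half in $\RR_j$.

For (b), take $p=K-1$ and partition the cube into $\RR_K=[-1,0]^p$ and
\[
\RR_i=\{x\in[-1,1]^p:x_1,\dots,x_{i-1}\le0\le x_i\},\qquad i\le p.
\]
Consider the point whose $i$th coordinate is zero and whose other coordinates are $-1/2$. The hyperplane $x_i=0$ cuts a small ball around it into one half in $\RR_i$ and one half in $\RR_K$.

A fully connected layer with fewer than $p$ neurons is constant along some direction $v\ne0$. Choose a nonzero coordinate of $v$ and the corresponding ball. A translation along $v$ carries a nonempty open subset of one half of that ball into the other half. It preserves the layer output and changes $Y$. Hence $Y$ is not almost surely a function of the output, although it is a function of $X$. The layer is therefore not sufficient.
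\end{proof}

\end{document}
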